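# Sharp Regret Asymptotics for the Budget-CB Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia et al. (2015) prove that their algorithm Budget-CB has regret $O(\log^2 B)$ in budgeted linear bandits with budget $B$, provided a positive gap separates the best arm from all others. We determine how far this guarantee can be improved. When the confidence parameter $\delta$ is fixed, the suboptimal pulls almost surely follow, in the limit, a D-optimal design on a rescaled projection of the arm set. For almost every finite arm set in dimension at least three, the regret is then asymptotic to an explicit multiple of $\log B$. The same design law holds for the unbudgeted algorithm OFUL with a sufficiently large deterministic radius of order $\sqrt{\log t}$. With the original tuning $\delta=1/B$, the regret is $O(\log B\log\log B)$, and a fixed planar instance with lexicographic tie-breaking attains this order. Finally, if the gap is required only between the vertices of a polytope, the regret can be $\Omega(\sqrt{B\log B})$ under every tie-breaking rule.

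**Keywords:** Budgeted Linear Bandit, Regret Lower Bound, Optimal Design

## 1. Introduction

In a budgeted linear bandit, each arm is a vector in $\mathbb R^d$. A pull returns a random reward and a random cost, whose means are unknown linear functions of the arm. Play continues until the costs exceed a budget $B$, so the best arm is the one with the largest ratio of mean reward to mean cost.

Xia et al. (2015) introduced this model together with the algorithm Budget-CB. It keeps one confidence ball for rewards and one for costs, and maximizes an optimistic ratio. The numerator is clipped at $1$ and the denominator at a known cost floor $\lambda$. If all suboptimal ratios fall short of the best by between $\Delta_{\min}>0$ and $\Delta_{\max}$, their Theorem 7 gives regret of order
$$\frac{d^2\Delta_{\max}}{\lambda^4\Delta_{\min}^2}\log^2B .$$
We ask what the regret of this algorithm really is, and consider three settings.

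For a fixed confidence parameter $\delta$, we identify which arms are explored and how often. Each suboptimal arm $x$ has an explicit critical width $h(x)$, the confidence width at which it looks optimal. Project the arms along the best arm and divide each by $h(x)$. The pulls, weighted by $h^2$, almost surely approach the set of D-optimal designs on these points. Moreover, with $C$ the noise parameter,
$$\sum_t h(x_t)^2\sim (d-1)\,d\,C^2\log B\qquad\text{almost surely},$$
whatever the shape of the arm set. The conclusions pass to the expected regret for finite arm sets with $d\ge3$, and for all compact arm sets if $\delta$ is replaced by $1/t$. The leading regret constant is determined whenever the design is unique.

For the tuning $\delta=1/B$ used in their Theorem 7, the factor $\log^2B$ can be replaced by $\log B\log\log B$. Nothing of smaller order is valid for all tie-breaking rules.

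For polytopes, one might hope that a gap between vertices suffices, as it does without costs (Dani et al., 2008). We give a line segment, whose best arm has mean cost exactly $\lambda$, on which the regret is $\Omega(\sqrt{B\log B})$.

The main proof has two parts. The smallest eigenvalue of the design matrix is only logarithmic in the largest, which is just outside the consistency condition of Lai and Wei (1982). We first show that the estimation error is nevertheless negligible compared with the confidence width. We then recognize the suboptimal pulls as approximate steps of the design algorithm of Wynn (1970).

Our contributions are therefore (1) an asymptotic formula for the exploration of Budget-CB, which also applies to OFUL, and (2) two examples that limit any improvement of the original theorem. Section 2 reviews earlier work, Sections 3 to 5 treat the three settings, and Section 6 concludes.

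## 2. Related Work

The relevant literature falls into two groups.

The first concerns budgets. Logarithmic regret with finitely many arms and random costs is studied by Ding et al. (2013), Flajolet and Jaillet (2015), Cayci et al. (2020), and Sankararaman and Slivkins (2021). Agrawal and Devanur (2016) give gap-free bounds for linear rewards and costs. These works do not analyze Budget-CB.

The second concerns optimism without budgets. Over $n$ rounds with a positive gap, Dani et al. (2008) obtain regret $O(\log^3n)$, and Abbasi-Yadkori et al. (2011) obtain $O(\log^2n)$ for OFUL. Counting the rounds with large width (Lattimore and Szepesvári, 2020, Exercise 19.3; Kim et al., 2022) reduces this to $O(\log n\log\log n)$. Our Lemma 4 is this known argument, and the upper bound in Section 4 is a routine use of it. Precise sampling rates are known for multi-armed UCB (Kalvit and Zeevi, 2021; Han et al., 2024) and for LinUCB on the unit ball, where there is no gap (Fan et al., 2025). Pronzato (2000) studies adaptive optimization with an explicit D-optimality bonus.

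The closest work is Lattimore and Szepesvári (2017). They find the best regret constant for finite Gaussian linear bandits, and show by example that optimism can miss it by an arbitrary factor. We go further in two respects. (1) We compute the allocation that optimism itself reaches, on every compact arm set with a gap. (2) We show that, in their setting, this allocation is optimal for the sum of *squared* gaps. To our knowledge both statements are new even without costs.

## 3. Budget-CB with a Budget-Independent Radius

### 3.1. Problem Formulation

The arm set $\mathcal K$ is compact and spans $\mathbb R^d$, with $d\ge2$ and $\|x\|_2\le L$ on $\mathcal K$. The mean reward and mean cost are
$$r(x)=x^\top\mu^r\in(0,1),\qquad c(x)=x^\top\mu^c\in[\lambda,1),$$
where $\|\mu^r\|_2,\|\mu^c\|_2\le S$. Pulling $x_t$ returns $r_t=r(x_t)+\eta_t^r$ and $c_t=c(x_t)+\eta_t^c$, both in $[0,1]$. Given the past and $x_t$, each noise term is $C$-sub-Gaussian, with $C>0$.

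Play stops at the first round $T$ with $\sum_{t\le T}c_t>B$. The regret is $R^*-\mathbb E\sum_{t\le T}r_t$, where $R^*$ is the optimal expected reward for a known instance.

Let $x^*$ maximize $r/c$, let $\gamma$ be the maximum, and put $\mathcal K'=\mathcal K\setminus\{x^*\}$. Note that $\gamma<1/\lambda$. Sections 3 and 4 assume the gap condition of Xia et al.:
$$\Delta_{\min}=\gamma-\sup_{x\in\mathcal K'}r(x)/c(x)>0.\tag{G}$$
It makes $\mathcal K'$ compact. The loss of one pull is $g(x)=\gamma c(x)-r(x)$, which is at least $\lambda\Delta_{\min}$ on $\mathcal K'$.

### 3.2. Algorithm

Fix $\rho\ge\max\{1,L^2\}$ and a radius $\epsilon(t)$.

**Budget-CB (Xia et al., 2015).** The first pull is arbitrary. In each round $t\ge2$:

1. Form $\Sigma_t=\sum_{s<t}x_sx_s^\top$ and $A_t=\rho I+\Sigma_t$.
2. Compute $\bar\mu_t^r=A_t^{-1}\sum_{s<t}r_sx_s$ and $\bar\mu_t^c=A_t^{-1}\sum_{s<t}c_sx_s$.
3. Pull an arm that maximizes
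$$U_t(x)=\max\left\{\frac{\min\{x^\top\nu^r,1\}}{\max\{x^\top\nu^c,\lambda\}}:\ \|\nu^r-\bar\mu_t^r\|_{A_t}\le\epsilon(t),\ \|\nu^c-\bar\mu_t^c\|_{A_t}\le\epsilon(t)\right\}.$$

The original radius is
$$\epsilon(t)=C\sqrt{d\log\big(1+tL^2/(\rho d)\big)+2\log(1/\delta)}+S\sqrt\rho.\tag{1}$$

Write $\beta_t=\epsilon(t)^2$. A radius has **rate $b$** if it is deterministic, positive, nondecreasing, independent of $B$, and satisfies $\beta_t\sim bC^2\log t$. Thus (1) has rate $d$ for every fixed $\delta$, and rate $d+2$ when $\delta$ is replaced by $1/t$.

In this section, ties may be broken by any rule that does not use $B$. For the analysis, we let the algorithm continue after round $T$.

### 3.3. Regret Analysis

We use the following notation:

- $G_n=\sum_{t\le n}g(x_t)$, and $N_n$ counts the suboptimal pulls in the first $n$ rounds.
- $w_t(x)=\epsilon(t)\|x\|_{A_t^{-1}}$ is the confidence width.
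- $E_t=\max\{\|\bar\mu^r_t-\mu^r\|_{A_t},\|\bar\mu^c_t-\mu^c\|_{A_t}\}$ is the estimation error, and $e_t=E_t/\epsilon(t)$.

Implied constants may depend on the instance and the fixed hyperparameters. Lemmas 1 to 4 require neither (G) nor any assumption on the rate.

**Lemma 1** *We have $|\mathrm{Regret}-\mathbb EG_T|\le\gamma$, $T>B$, and $\mathbb ET\le(B+1)/\lambda$. Also, for every $n$,*
$$\mathbb P\Big(\sum_{t\le n}c_t\le\lambda n/2\Big)\le e^{-\lambda^2n/2}.\tag{2}$$

**Proof** Every policy spends an amount in $(B,B+1]$. Hence $T>B$, and optional stopping gives $\lambda\,\mathbb ET\le B+1$ and
$$\mathbb E\sum_{t\le T}r_t=\gamma\,\mathbb E\sum_{t\le T}c_t-\mathbb EG_T.$$
Applying this to all policies, including the one that always pulls $x^*$, shows that $R^*\in[\gamma B,\gamma(B+1)]$. The first claim follows. Inequality (2) is the Azuma–Hoeffding inequality. ■

With exact estimates, an arm of width $w$ would have index
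$$F(x,w)=\frac{\min\{r(x)+w,1\}}{\max\{c(x)-w,\lambda\}}.$$
For $0<u\le1/\lambda$, expanding the minimum and maximum gives
$$F(x,w)\ge u\iff w\ge h_u(x):=\max\left\{\frac{uc(x)-r(x)}{1+u},\ u\lambda-r(x),\ c(x)-\frac1u\right\}.\tag{3}$$
The **critical width** is $h=h_\gamma$. It is continuous, $h(x^*)=0$, and $h\ge g/(1+\gamma)$. Moreover, $h_u\to h$ uniformly as $u\to\gamma$. Under (G), $h_{\min}=\min_{\mathcal K'}h$ is positive.

**Lemma 2** *Suppose $t\ge2$ and $e_t\le1$.*

*(a) The pulled arm satisfies $(1+e_t)w_t(x_t)\ge h(x_t)$.*

*(b) If $F(x_t,2w_t(x_t))<u\le1/\lambda$, then $(1-e_t)w_t(x)<h_u(x)$ for every $x\in\mathcal K$.*

**Proof** Both estimated means of $x$ are within $e_tw_t(x)$ of the true means. In particular the optimistic numerator is positive, so
$$U_t(x)=\frac{\min\{x^\top\bar\mu_t^r+w_t(x),1\}}{\max\{x^\top\bar\mu_t^c-w_t(x),\lambda\}}\in\Big[F\big(x,(1-e_t)w_t(x)\big),\ F\big(x,(1+e_t)w_t(x)\big)\Big].\tag{4}$$
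Part (a) follows from (3) and $U_t(x_t)\ge U_t(x^*)\ge\gamma$. Part (b) follows from (3) and $U_t(x)\le U_t(x_t)<u$. ■

To control $E_t$, we use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $Z_t=\sum_{s<t}\eta_sx_s$ for either noise sequence. For a fixed $V\succ0$ and $z>0$, with probability at least $1-e^{-z}$,
$$\|Z_t\|^2_{(V+\Sigma_t)^{-1}}\le C^2\big(\log\det(I+V^{-1}\Sigma_t)+2z\big)\quad\text{for all }t.\tag{5}$$
The corresponding estimate satisfies $\|\bar\mu_t-\mu\|_{A_t}\le\|Z_t\|_{A_t^{-1}}+S\sqrt\rho$. We exploit the freedom to choose $V$ different from $\rho I$.

Set $d_0=0$ if $\mathcal K$ is finite, and $d_0=d-1$ otherwise. For $k\ge2$, let $J_k=\{2^k,\dots,2^{k+1}-1\}$.

**Lemma 3** *(a) Given $q>0$ and $\kappa\in(0,1]$, there is a constant $K$, independent of $k$ and the radius, such that with probability at least $1-2(k+2)^K2^{-qk}$,*
$$E_t\le C\sqrt{(1+\kappa)(d_0+2q)\log t}+K\qquad\text{for all }t\in J_k.$$

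*(b) With probability at least $1-2/k^2$, every $t\in J_k$ with $N_t\le t/4$ satisfies*
$$E_t\le C\sqrt{3d\log(3+N_t)+12\log k}+S\sqrt\rho.$$

**Proof** (a) Apply (5) with $z=qk\log2$ to both noise sequences and to each matrix in a finite family. It suffices that, for each $t\in J_k$, some member satisfies
$$V+\Sigma_t\preceq(1+\kappa)A_t,\qquad\log\det(I+V^{-1}\Sigma_t)\le d_0\log t+O(1).\tag{6}$$

For infinite $\mathcal K$, use the $k+2$ matrices $2^j\rho I$ with $0\le j\le k+1$. Take the largest $j$ with $2^j\rho\le\rho+\kappa\lambda_{\min}(\Sigma_t)$. This gives the first inequality. The smallest eigenvalue of $V^{-1}\Sigma_t$ is at most $2/\kappa$, and the others are at most $t-1$. This gives the second.

For finite $\mathcal K$, use the $(k+2)^{|\mathcal K|}$ matrices $\rho I+\kappa\sum_xl_xxx^\top$ with $l_x\in\{0,1,2,4,\dots,2^k\}$. Choose $l_x$ so that the number of earlier pulls of $x$ lies in $[l_x,2l_x]$. Then $V\preceq\rho I+\kappa\Sigma_t$ and $\Sigma_t\preceq(2/\kappa)V$, which imply (6).

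(b) Take $V=\rho I+2^kx^*x^{*\top}$ and $z=2\log k$. The arm $x^*$ has at least $t/2$ earlier pulls, so $V+\Sigma_t\preceq3A_t$. Also $\operatorname{tr}(V^{-1}\Sigma_t)\le2+N_t$, so the log-determinant in (5) is at most $d\log(3+N_t)$. ■

**Lemma 4** *Let $\mathcal T$ be a finite set of rounds with first element $t_1$. Suppose $\|x_t\|^2_{A_t^{-1}}\ge\alpha>0$ and $\|x_t\|^2_{A_{t_1}^{-1}}\le\alpha'$ for all $t\in\mathcal T$. Then*
$$|\mathcal T|\le\frac{4d}{\alpha}\log\frac{4\alpha'}{\alpha}.$$
*One may always take $\alpha'=1$.*

**Proof** The last claim holds because $\rho\ge L^2$. In particular, $\alpha\le\min\{1,\alpha'\}$. Add the matrices $x_tx_t^\top$, $t\in\mathcal T$, to $A_{t_1}$ in order. Each multiplies the determinant by at least $1+\alpha\ge e^{\alpha/2}$. By the AM–GM inequality, the total factor is at most $(1+|\mathcal T|\alpha'/d)^d$. With $v=|\mathcal T|\alpha/d$, we obtain
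$$v\le2\log(1+v\alpha'/\alpha)\le2\log(4\alpha'/\alpha)+2\log(1+v/4)\le2\log(4\alpha'/\alpha)+v/2.\qquad■$$

We now define the design problem. Let $\bar x$ be the orthogonal projection of $x$ onto $W=(x^*)^\perp$, which has dimension $p=d-1$. For $x\in\mathcal K'$ and a probability measure $\pi$ on $\mathcal K'$, put
$$y(x)=\frac{\bar x}{h(x)},\qquad M(\pi)=\int y(x)y(x)^\top d\pi(x).$$
Let $\Pi^*$ be the set of **D-optimal designs**, that is, the maximizers of $\det M(\pi)$ on $W$. The points $y(x)$ span $W$ and $\log\det$ is strictly concave, so all these designs have the same matrix $M_*\succ0$. The theorem of Kiefer and Wolfowitz (1960) states that
$$\max_{x\in\mathcal K'}\|y(x)\|^2_{M_*^{-1}}=p.\tag{7}$$
Define
$$\Lambda_-=\min_{\pi\in\Pi^*}\int\frac g{h^2}\,d\pi,\qquad\Lambda_+=\max_{\pi\in\Pi^*}\int\frac g{h^2}\,d\pi.$$

The algorithm has its own design. Let $m_t=\sum_{s<t}h(x_s)^2$, and let $\pi_t$ give mass $h(x_s)^2/m_t$ to each earlier suboptimal pull $x_s$. The restriction of the quadratic form $A_t$ to $W$ is
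$$\bar A_t=\rho I+\sum_{s<t}\bar x_s\bar x_s^\top=\rho I+m_tM(\pi_t).$$
Assume (G) and a radius of rate $b>d_0$. We analyze $m_t$ and $\pi_t$ in five steps.

**($\mathcal S$1) The confidence balls are eventually valid, with a margin.** Choose $0<q<(b-d_0)/2$, with $q>1$ if $b>d_0+2$. Choose small $\kappa,\sigma>0$ with $(1+\kappa)(d_0+2q)<(1-2\sigma)^2b$. Let $\tau$ be the last round with $e_t>1-\sigma$, or $1$ if there is none. For large $k$, Lemma 3(a) gives
$$\mathbb P(\tau\ge2^k)\le\sum_{l\ge k}2(l+2)^K2^{-ql}.$$
Hence $\tau<\infty$ almost surely, and $\mathbb E\tau<\infty$ if $b>d_0+2$.

**($\mathcal S$2) There is a deterministic $K_1$ such that**
$$N_n\le K_1(\tau+\log n)\quad\text{for all }n.\tag{8}$$
By Lemma 2(a), a suboptimal pull after round $\tau$ satisfies
$$\|x_t\|^2_{A_t^{-1}}\ge h_{\min}^2/(4\beta_t).\tag{9}$$
Lemma 4 with $\alpha'=1$ therefore gives $N_n\le\tau+O(\log^2n)$.

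Take a large deterministic $K_0$. For $t\ge K_0\tau$, we then have $N_t\le t/8$ and $\tau<t/2$. So $x^*$ is pulled in some round $s\in[t/2,t]$, after at least $t/4$ earlier pulls of $x^*$. Thus $w_s(x^*)\le2\epsilon(t)/\sqrt t$.

Put $u_t=F(x^*,4\epsilon(t)/\sqrt t)+1/t$. This deterministic sequence tends to $\gamma$, so by enlarging $K_0$ we may assume $u_t\le1/\lambda$. Lemma 2(b) in round $s$, together with $A_t\succeq A_s$, yields
$$w_t(x)\le\frac{\epsilon(t)}{\epsilon(\lceil t/2\rceil)}\cdot\frac{h_{u_t}(x)}{1-e_s}\qquad(x\in\mathcal K').\tag{10}$$
The right side is bounded by a deterministic constant $K_2$.

Now consider the suboptimal rounds $t\ge K_0\tau$ with $2^j\le\beta_t<2^{j+1}$. Lemma 4 applies with $\alpha=h_{\min}^22^{-j-3}$ and $\alpha'=K_2^22^{-j}$. The ratio $\alpha'/\alpha$ does not depend on $j$, so there are $O(2^j)$ such rounds. Summing over $2^j\le\beta_n$ proves (8).

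**($\mathcal S$3) Each suboptimal pull nearly maximizes the rescaled width.** By (8), Lemma 3(b) and the Borel–Cantelli lemma, $E_t=O(\sqrt{\log\log t})$ almost surely. Hence $e_t\to0$. Fix such a sample path. Inequality (10) and Lemma 2(a) give
$$\max_{x\in\mathcal K'}\frac{w_t(x)}{h(x)}\le1+o(1),\qquad\frac{w_t(x_t)}{h(x_t)}\ge1-o(1)\quad\text{when }x_t\ne x^*.\tag{11}$$

We transfer these bounds to $W$. The number $\|x\|_{A_t^{-1}}$ is the maximum of $x^\top\theta$ subject to $\|\theta\|_{A_t}\le1$. Restricting to $\theta\in W$ gives $\|\bar x\|_{\bar A_t^{-1}}$.

Write a feasible $\theta$ as $\theta'+\theta''$, with $\theta'\in W$ and $\theta''$ parallel to $x^*$. The number $n^*$ of earlier pulls of $x^*$ is asymptotic to $t$, and $n^*(x^{*\top}\theta)^2\le1$. Hence $\|\theta''\|_2=O(t^{-1/2})$. The matrix $H=A_t-n^*x^*x^{*\top}$ has norm $O(\log t)$ by (8), so
$$\|\theta'\|_{A_t}=\|\theta'\|_H\le\|\theta\|_H+\|\theta''\|_H\le1+o(1).$$
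Consequently, uniformly on $\mathcal K$,
$$\|\bar x\|_{\bar A_t^{-1}}\le\|x\|_{A_t^{-1}}\le(1+o(1))\|\bar x\|_{\bar A_t^{-1}}+O(t^{-1/2}).$$
Put $\Gamma_t=\max_{x\in\mathcal K'}\|y(x)\|^2_{\bar A_t^{-1}}$. Since $\beta_t/t\to0$ and $h_{\min}>0$, (11) becomes
$$\beta_t\Gamma_t\le1+o(1),\qquad\beta_t\|y(x_t)\|^2_{\bar A_t^{-1}}\ge1-o(1)\quad\text{when }x_t\ne x^*.\tag{12}$$

**($\mathcal S$4) The designs approach $\Pi^*$.** This step adapts the convergence argument for Wynn's algorithm. By (12), $\Gamma_t\to0$, so $m_t\to\infty$. Let $v_t=(\det\bar A_t/\det M_*)^{1/p}$. Averaging over an optimal design and applying AM–GM gives
$$\Gamma_t\ge\operatorname{tr}(\bar A_t^{-1}M_*)\ge p/v_t.$$
An optimal pull changes neither $v_t$ nor $m_t$. For a suboptimal pull, (12) gives
$$v_{t+1}=v_t\Big(1+h(x_t)^2\|y(x_t)\|^2_{\bar A_t^{-1}}\Big)^{1/p}=v_t+(1+o(1))\frac{v_t\Gamma_t}{p}h(x_t)^2\ge v_t+(1-o(1))h(x_t)^2.$$
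Summing shows that $\liminf v_t/m_t\ge1$.

Since $\bar A_t/m_t=M(\pi_t)+o(1)$, every weak limit point $\pi$ of $\pi_t$ has $\det M(\pi)\ge\det M_*$. It therefore belongs to $\Pi^*$. By compactness, $\bar A_t/m_t\to M_*$.

**($\mathcal S$5) The total mass satisfies $m_t\sim p\beta_t$.** By ($\mathcal S$4) and (7), $m_t\Gamma_t\to p$. The first part of (12) now gives $\liminf m_t/\beta_t\ge p$. Both parts together give $m_s/\beta_s\to p$ along suboptimal rounds $s$.

For general $t$, let $s$ be the last suboptimal round before $t$. Then $s\to\infty$, $m_t\le m_s+\max h^2$ and $\beta_s\le\beta_t$. Hence $\limsup m_t/\beta_t\le p$.

These steps lead to our main theorem.

**Theorem 5** *Assume (G). Run Budget-CB with a radius of rate $b>d_0$ and any tie-breaking rule independent of $B$. Put $Q=(d-1)bC^2$.*

*(a) Almost surely, every limit point of $\pi_t$ is D-optimal and, as $B\to\infty$,*
$$\sum_{t\le T}h(x_t)^2\sim Q\log B,\qquad Q\Lambda_-\le\liminf\frac{G_T}{\log B}\le\limsup\frac{G_T}{\log B}\le Q\Lambda_+.$$

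*(b) If $b>d_0+2$, then also $\mathbb E\sum_{t\le T}h(x_t)^2\sim Q\log B$, and*
$$Q\Lambda_-\le\liminf\frac{\mathrm{Regret}}{\log B}\le\limsup\frac{\mathrm{Regret}}{\log B}\le Q\Lambda_+.$$

**Proof** By (2) and Borel–Cantelli, almost surely $B<T\le\lceil2B/\lambda\rceil$ for all large $B$. Part (a) follows from ($\mathcal S$4), ($\mathcal S$5) and the identity $G_{t-1}=m_t\int g/h^2\,d\pi_t$.

For (b), let $X_B$ be either $G_T/\log B$ or $\sum_{t\le T}h(x_t)^2/\log B$. By (8) and $\log T\le\log B+T/B$, there is a constant $K_3$ such that
$$0\le X_B\le K_3+K_3(\tau+T/B)/\log B.$$
The last term tends to zero in $L^1$, by ($\mathcal S$1) and Lemma 1. Apply Fatou's lemma to $X_B$ and the reverse Fatou lemma to $\min\{X_B,K_3\}$. Lemma 1 then converts $\mathbb EG_T$ into regret. ■

The two constants coincide for generic finite arm sets.

**Proposition 6** *Fix $d\ge3$, $\mu^r$, $\mu^c$, $\lambda$, $x^*$ and a number $n$ of further arms. For Lebesgue-almost every choice of these arms that satisfies the assumptions of Section 3.1, the D-optimal design $\pi^*$ is unique. For such arm sets, Budget-CB with radius (1) and any fixed $\delta$ has*
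$$\mathrm{Regret}\sim d(d-1)C^2\sum_{x\in\mathcal K'}\pi^*(x)\frac{g(x)}{h(x)^2}\;\log B.$$

**Proof** The function $\Phi=\max_\pi\log\det M(\pi)$ is locally Lipschitz in the arms $z_1,\dots,z_n$. By Rademacher's theorem, it is differentiable almost everywhere. After discarding another null set, no two $\bar z_i$ are parallel, and exactly one of the three affine pieces of $h$ is active at each $z_i$.

Fix such a configuration, and put $f(x)=\bar x^\top M_*^{-1}\bar x/h(x)^2$. For any $\pi\in\Pi^*$, the function $\log\det M(\pi)$ of the arms touches $\Phi$ from below. Hence
$$\nabla_{z_i}\Phi=\pi(z_i)\nabla f(z_i),$$
which determines $\pi(z_i)$ unless $\nabla f(z_i)=0$.

Suppose $\nabla f(z_i)=0$. Differentiating along $x^*$ shows that the active piece of $h$ is constant in that direction, so it is $g/(1+\gamma)$. Then $M_*^{-1}\bar z_i$ is parallel to the fixed nonzero vector $\nabla g$. This can happen for at most one $i$, whose weight is determined by the others.

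The regret formula is Theorem 5(b) with $b=d$ and $d_0=0$. ■

The same analysis covers ordinary linear bandits. There OFUL pulls a maximizer of $x^\top\bar\mu^r_t+w_t(x)$, the arm $x^*$ maximizes $r$, and the loss is $\Delta(x)=r(x^*)-r(x)$.

**Corollary 7** *Let $\mathcal K$ be compact and span $\mathbb R^d$, with $d\ge2$ and $\inf_{\mathcal K'}\Delta>0$. Let the noise be $C$-sub-Gaussian, not necessarily bounded. For OFUL with a radius of rate $b>d_0$, Theorem 5 holds with $g=h=\Delta$ and $T=B=n$. In particular,*
$$\sum_{t\le n}\Delta(x_t)^2\sim(d-1)bC^2\log n$$
*almost surely, and in expectation if $b>d_0+2$.*

**Proof** Take $\gamma=r(x^*)$, $F(x,w)=r(x)+w$ and $h_u(x)=u-r(x)$, and omit the cost estimate. Lemma 2 then holds without the restriction $u\le1/\lambda$. The rest of the argument is unchanged. ■

We add three comments.

- **Which arms are explored.** By (7), optimal designs are supported where $y(x)$ touches the ellipsoid $\{y:y^\top M_*^{-1}y\le p\}$. This is the centered ellipsoid of least volume containing all the points $y(x)$. An arm mapped to its interior is almost surely pulled only $o(\log B)$ times.

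- **Dependence on the parameters.** Since $h\ge g/(1+\gamma)$, we have $\Lambda_+\le4/(\lambda^3\Delta_{\min})$. This is sharp up to a universal factor. For $\lambda\le1/4$ and $\Delta_{\min}\le1/(8\lambda)$, take the standard basis as arms, each with mean cost $2\lambda$. Give one arm mean reward $1/2$ and the others $1/2-2\lambda\Delta_{\min}$. Then $\gamma=1/(4\lambda)$, $h=g/(1+\gamma)$ and $\Lambda_\pm\ge1/(32\lambda^3\Delta_{\min})$. For $b=d$ or $b=d+2$, the worst coefficient in Theorem 5 therefore has order $C^2d^2/(\lambda^3\Delta_{\min})$.

- **What optimism optimizes.** Consider finitely many arms, no costs and standard Gaussian noise. Call a policy consistent if its regret is $o(n^a)$ for every $a>0$ and every parameter. Lattimore and Szepesvári (2017, Theorem 1) prove that every consistent policy satisfies
$$\limsup_n\ \log n\,\|x-x^*\|^2_{(\mathbb E\Sigma_{n+1})^{-1}}\le\Delta(x)^2/2\qquad(x\in\mathcal K').$$
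Let $H_n$ be the restriction of $\mathbb E\Sigma_{n+1}$ to $W$. Then $\|\bar x\|_{H_n^{-1}}\le\|x-x^*\|_{(\mathbb E\Sigma_{n+1})^{-1}}$, while $\mathbb E\sum_{t\le n}\|\bar x_t\|^2_{H_n^{-1}}=d-1$. Hence
$$\mathbb E\sum_{t\le n}\Delta(x_t)^2\ge(2-o(1))(d-1)\log n.$$
By Corollary 7, OFUL with any rate $b>2$ matches this bound within the factor $b/2$ on every such instance.

## 4. Budget-CB with a Budget-Dependent Radius

### 4.1. Problem Formulation

We now use radius (1) with $\delta=1/B$ and a fixed $\rho$, as in Theorem 7 of Xia et al. The radius is then large from the start. Many arms have the maximal index $1/\lambda$, and clipping hides the differences between their widths.

Our hard instance $\mathcal I$ has $d=2$, $\lambda=1/4$, and
$$\mathcal K=\{(1,s):s\in\{0,1,10^{-1},10^{-2},\dots\}\},\qquad r(1,s)=\frac{1+s}4,\qquad c(1,s)=\frac12.$$
All noise terms are independent and uniform on $[-1/4,1/4]$. We take $C=1/4$, $S=1$ and $L=\sqrt2$. Here $x^*=(1,1)$, $\gamma=1$, $\Delta_{\min}=9/20$ and $h_{\min}=9/80$. Ties are broken lexicographically, in favor of the smallest $s$.

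### 4.2. Regret Analysis

**($\mathcal S$1) An upper bound on every instance.** Apply (5) with $V=\rho I$ and $z=\log B$. With probability at least $1-2/B$, we have $e_t\le1$ for all $t$. Put $n=\lceil2B/\lambda\rceil$. On this event, (9) and Lemma 4 give
$$N_n\le1+\frac{16d\beta_n}{h_{\min}^2}\log\frac{16\beta_n}{h_{\min}^2}=O(\log B\log\log B).$$
The complementary event contributes at most $2n/B=O(1)$ to $\mathbb EN_n$. By (2), $\mathbb E(T-n)^+=O(1)$. Thus $\mathbb EG_T=O(\log B\log\log B)$.

**($\mathcal S$2) A lower bound on every instance.** Choose $k$ with $2^{k+1}\le B<2^{k+2}$. By the preceding step and Lemma 3(b), with probability $1-o(1)$ there is a round $s\in J_k$ with
$$x_s=x^*,\qquad e_s=o(1),\qquad w_s(x^*)=o(1).$$
Lemma 2(b) gives $w_s(x)\le(1+o(1))h(x)$ uniformly on $\mathcal K'$. In particular, $\bar A_s^{-1}\to0$. Therefore
$$d-1-o(1)=\operatorname{tr}\big(I-\rho\bar A_s^{-1}\big)=\sum_{t<s}\|\bar x_t\|^2_{\bar A_s^{-1}}\le\frac{1+o(1)}{\beta_s}\sum_{t<s}h(x_t)^2,$$
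where $\beta_s\sim(d+2)C^2\log B$. All these rounds precede $T$.

**($\mathcal S$3) The lower bound on $\mathcal I$.** Put $\beta=2C^2\log B$ and consider the first $n=\lceil\log^2B\rceil$ rounds, all of which precede $T$ for large $B$. Throughout them, $\beta\le\beta_t\le(1+o(1))\beta$. By (5) with $V=\rho I$ and $z=\log\log B$, we have $\max_{t\le n}e_t=o(1)$ with probability $1-o(1)$. We work on this event.

An arm with $l$ earlier pulls has squared width at most $\beta_t/l$. Since $h_{\min}^{-2}<80$, Lemma 2(a) shows that each suboptimal arm is pulled at most $81\beta$ times in these rounds.

Fix $j\ge1$ with $100^j\le\beta/(11(\rho+1))$. Put $s_j=10^{-j}$ and $z_j=(1,s_j)$. Let $a_t$ be the lower right entry of $A_t$. The Cauchy–Schwarz inequality gives $w_t(z_j)^2\ge\beta s_j^2/a_t$.

While $a_t\le\beta s_j^2$, the width of $z_j$ is therefore at least $1$. Since $h_4(z_j)\le3/4$, equations (3) and (4) show that $z_j$ has the maximal index $4$. By the tie-breaking rule, the pulled arm then has second coordinate at most $s_j$.

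If $a_t\le\beta s_j^2$ persists through round $n$, then $N_n\ge n-1$ and we are done. Otherwise consider the first round in which it fails, and let $l_j$ count the earlier pulls of $z_j$. The initial pull contributes at most $1$ to $a_t$, so
$$\beta s_j^2<\rho+1+l_js_j^2+81\beta\sum_{i>j}s_i^2\le\Big(\frac\beta{11}+l_j+\frac{9\beta}{11}\Big)s_j^2.$$
Hence $l_j>\beta/11$. There are $\Omega(\log\beta)$ admissible values of $j$, so $N_n=\Omega(\beta\log\beta)$. Each suboptimal pull has loss at least $9/40$.

Combining the three steps with Lemma 1 proves the following.

**Theorem 8** *Run Budget-CB with radius (1), $\delta=1/B$ and a fixed $\rho\ge\max\{1,L^2\}$.*

*(a) On every instance satisfying (G), and for every tie-breaking rule,*
$$(1-o(1))(d-1)(d+2)C^2\Big(\min_{\mathcal K'}\frac g{h^2}\Big)\log B\le\mathrm{Regret}\le O(\log B\log\log B).$$

*(b) On $\mathcal I$ with lexicographic tie-breaking, $\mathrm{Regret}=\Theta(\log B\log\log B)$.*

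- The instance does not depend on $B$. Since the original theorem allows arbitrary tie-breaking, $\log B\log\log B$ is the best order that can replace its $\log^2B$. We do not claim part (b) for every tie-breaking rule.
- Replacing $\delta=1/B$ by $1/t$ removes the extra factor on every instance satisfying (G), by Theorem 5(b).

## 5. An Example on a Polytope

A polytope with more than one point never satisfies (G), because points near $x^*$ have ratios near $\gamma$. This includes the polyhedral arm set in the experiments of Xia et al. The natural replacement is a gap between the best vertex and the other vertices. We show that it does not suffice.

Take $\lambda=1/4$ and
$$\mathcal K=\{(1,s):0\le s\le1\},\qquad r(1,s)=\tfrac14+0.24s,\qquad c(1,s)=\tfrac14+0.25s,\tag{13}$$
with the noise and the constants $C,S,L$ of Section 4.1. The two vertices have ratios $1$ and $0.98$. Thus $x^*=(1,0)$, $c(x^*)=\lambda$ and $g(1,s)=s/100$. Write $x_t=(1,s_t)$.

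**($\mathcal S$1) If $e_t\le3/4$ and $w:=w_t(x_t)\le10^{-3}$, then $s_t\ge w$.** Suppose that $s_t<w$. Then
$$F(x_t,2w)\le4\big(\tfrac14+0.24s_t+2w\big)<1.01.$$
Lemma 2(b) gives $w_t(1,1)<4h_{1.01}(1,1)<0.03$. Since $w_t$ is a norm on $\mathbb R^2$,
$$w_t(0,1)\le\frac{w_t(1,1)+w}{1-s_t}<0.04.$$
The optimistic reward $(1,s)^\top\bar\mu_t^r+w_t(1,s)$ therefore has slope at least $0.24-2(0.04)>0$ in $s$. At $s=s_t$ it is below $1$, while the optimistic cost satisfies
$$x_t^\top\bar\mu_t^c-w\le\tfrac14+\tfrac14s_t-\tfrac14w<\lambda.$$
By (4), a slightly larger $s$ has a larger numerator and the same denominator $\lambda$. This contradicts the choice of $x_t$.

**($\mathcal S$2) Summing the losses.** Use radius (1) with any $\delta\in[1/B,1)$, and choose $k$ with $2^{k+1}\le B<2^{k+2}$. On $J_k$,
$$(2-o(1))C^2\log B\le\beta_t=O(\log B).$$
Apply Lemma 3(a) with $d_0=1$ and with $q,\kappa$ so small that $(1+\kappa)(1+2q)/2<9/16$. With probability $1-o(1)$, we have $e_t\le3/4$ throughout $J_k$.

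By Lemma 4, only $O(\log B\log\log B)$ of these rounds have $w_t(x_t)>10^{-3}$. In each of the remaining $\Omega(B)$ rounds,
$$s_t\ge w_t(x_t)\ge\frac{\epsilon(t)}{\sqrt{\rho+t}}=\Omega\Big(\sqrt{\frac{\log B}B}\Big).$$
The second inequality is Cauchy–Schwarz, using the upper left entry $\rho+t-1$ of $A_t$. Summing $g(x_t)=s_t/100$ and applying Lemma 1 gives our last result.

**Theorem 9** *On instance (13), Budget-CB with radius (1) has regret $\Omega(\sqrt{B\log B})$. This holds for every fixed $\rho\ge2$, every $\delta\in[1/B,1)$ and every tie-breaking rule.*

The example uses the equality $c(x^*)=\lambda$, which the model permits. Clipping makes a small increase in cost appear free, so the algorithm keeps paying it in return for extra reward. Restricting the arm set to the two endpoints restores (G) and the bound of Theorem 8(a).

## 6. Conclusions and Future Work

Under the gap condition and with a fixed confidence parameter, Budget-CB asymptotically explores by a D-optimal design. For generic finite arm sets with $d\ge3$, this determines its leading regret constant. With $\delta=1/B$ and arbitrary tie-breaking, its worst regret order on a fixed instance is $\log B\log\log B$. A gap between vertices alone gives no polylogarithmic guarantee.

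Three questions remain. First, when several optimal designs have different losses, we bound the regret between $Q\Lambda_-\log B$ and $Q\Lambda_+\log B$ asymptotically, but do not identify the design selected. Second, for fixed $\delta$ with infinitely many arms or with $d=2$, our formula is proved only almost surely. Third, our results are asymptotic, and it would be useful to know how large $B$ must be before they are accurate.
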